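# GLOBAL RATES OF OVERRELAXATION FOR THE DISCRETE PLATEAU PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Schechter [14] proved that a relaxation process for a convex function with positive definite Hessian and bounded level sets converges when its parameters lie in a range determined by the local variation of the Hessian. In Remark iv of that paper he derived explicit parameters for the discrete Plateau problem, larger than those allowed in [13]. We ask whether larger parameters can lower the *order* of the work for this problem, as the mesh size $h$ tends to zero, when the starting surface is far from the solution. The explicit choices of [14] can require $h^{-2}$ sweeps. We give two processes which need fewer.

The first applies to the Plateau problem on a cube of any dimension $m\ge2$. The boundary values and the starting surface need only be bounded, and any fixed order of the nodes may be used. For $h^{1/3}\le\varepsilon\le1$, the area is brought within $\varepsilon$ of its minimum in

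$$O\big(h^{-3/2}\,\varepsilon^{-1/2}\log^{3/2}(1/h)\big)$$

sweeps. The slopes may be of order $1/h$, so that no uniform ellipticity is available. Its place is taken by an inequality for the spherical image of a triangle of slopes.

The second process shows that the exponent $3/2$ can be lowered in turn. It applies to smooth uniformly convex integrands on the regular triangulation of a square, with the nodes in their natural order, and its parameters lie in Schechter's range. From any start with bounded Dirichlet integral it halves the energy error every

$$O\big(h^{-4/3}\log^{1/3}(1/h)\big)$$

sweeps. It solves the Plateau problem at this rate if a bound for the slopes of the discrete solution is known and the integrand is altered beyond that bound. Each exponent is exact for its process. We do not claim that either is the best possible over all choices of the parameters.

For linear problems the reduction from $h^{-2}$ to $h^{-1}$ sweeps is due to Young, and for Stieltjes matrices in any order to Kahan; see [15]. Ortega and Rockoff [11] carried the linear theory over to the asymptotic rate of nonlinear processes, which does not bound the time needed to come near the solution. Concus [5] applied overrelaxation to minimal surfaces numerically, and Brewster and Kannan [2], [3] gave further globally convergent choices of the parameters. The analysis of overrelaxed matrix scaling in [8] likewise combines global convergence with a local gain. General global estimates for coordinate descent, such as [1], give at best $h^{-2}/\varepsilon$ sweeps for our problem. The sharp contraction factors of Park [12] concern a quadratic form with a convex term added. We know of no published global bound of order less than $h^{-2}$ for point relaxation of the Plateau problem.

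Several ideas are borrowed. Our use of the error as a multiplier is suggested by Garabedian's comparison of overrelaxation with a damped wave equation [6]. The first process uses the cubic regularization of [10], and the dyadic summation in Section 5 is a form of an argument of L. C. Young [16]. Section 6 rests on a nonlinear version of the cancellation which makes the natural order effective in symmetric overrelaxation [7].

**2. Definitions.** Let $m\ge2$, $N\ge3$ and $h=1/N$. The *nodes* are the points of $\{0,\dots,N\}^m$, and $Z$ is the set of interior nodes. The height of a surface above the point $hi$ is written $hu_i$. The $u_i$ with $i\in Z$ are unknown and the others are prescribed.

Let $e_1,\dots,e_m$ be the unit vectors. A *forward cell* $\tau$ with base $x$ has as vertices the nodes $x,x+e_1,\dots,x+e_m$, and has the slope $\xi_\tau(u)=(u_{x+e_l}-u_x)_{l=1}^m$. A *backward cell* has the vertices $x,x-e_1,\dots,x-e_m$ and the slope $(u_x-u_{x-e_l})_{l=1}^m$. We minimize

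$$G(u)=\sum_\tau F(\xi_\tau(u)). \tag{2.1}$$

The sum runs over the forward cells (the *one-sided scheme*) or over all cells (the *symmetric scheme*). The Plateau problem is the case

$$F(\xi)=W(\xi)=(1+|\xi|^2)^{1/2}.$$

For $m=2$ and the symmetric scheme, $\frac12h^2G$ is then exactly the area of a polyhedral surface. For all integrands used below $G$ is strictly convex and has a unique minimizer $u^*$.

As in [14], let $r_i=\partial G/\partial u_i$ and $a_{ij}=\partial^2G/\partial u_i\partial u_j$. For functions of the nodes or of the cells we put

$$\langle w,z\rangle=h^m\sum wz,\qquad \|w\|_q=\Big(h^m\sum|w|^q\Big)^{1/q},\qquad [w]=\|\xi(w)\|_2 .$$

Thus $\|w\|_q\le C\|w\|_{q'}$ for $q\le q'$. If $w$ vanishes on the boundary, then

$$\langle r(u),w\rangle=h^m\sum_\tau\big(F'(\xi_\tau(u)),\xi_\tau(w)\big). \tag{2.2}$$

The error is measured by $E(u)=h^m(G(u)-G(u^*))$. Convexity gives

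$$E(u)\le\langle r(u),u-u^*\rangle. \tag{2.3}$$

**3. Relaxation processes.** A *step* at $i\in Z$ adds to $u_i$ the amount

$$\Delta=\omega d,\qquad d=-r_i(u)/a_{ii}(u).$$

A *sweep* consists of one step at each node of $Z$, in an order which is the same for all sweeps. We write $u^k$ for the vector after $k$ sweeps, and set $v^k=u^k-u^{k-1}$ and $E_k=E(u^k)$.

*Process I.* Let $F=W$, with either scheme and any order. Suppose that all components of $u^0$, including the boundary values, lie in $[0,HN]$; that is, the heights lie in $[0,H]$. The homogeneity of $(t^2+|\xi|^2)^{1/2}$ gives

$$|D^jW|\le C_j\,W^{1-j}. \tag{3.1}$$

Hence $r_i$ and $a_{ij}$ are bounded, and we may fix $M\ge1$, depending only on $m$, such that $|\partial^3G/\partial u_i^3|\le M$ everywhere. Take

$$\omega=\frac{4a_{ii}}{a_{ii}+(a_{ii}^2+16M|r_i|)^{1/2}}. \tag{3.2}$$

If the new value would leave $[0,HN]$, reduce $\omega$ so that it stops at the end point. Truncation to $[0,HN]$ does not increase $G$, so the components of $u^*$ lie in this interval too. The parameters lie in $[0,2]$, but are not required to lie in the range of [14].

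*Process II.* Let $m=2$, and use the symmetric scheme with the lexicographic order. Suppose that $F\in C^4(R^2)$ and

$$0<\lambda I\le F''\le\Lambda I,\qquad |D^3F|,\ |D^4F|\le\Lambda,\qquad [u^0]\le S. \tag{3.3}$$

Let $\Phi$ be the maximum of $a_{ii}$ as $u_i$ varies within $2|d|$ of its present value. Then $\gamma=a_{ii}(u)/\Phi$ is the number $\gamma_p$ of [14]. With $\eta=(N^{-2}\log N)^{1/3}$, take

$$\omega=\frac{2\gamma}{1+\varphi},\qquad 
\varphi=\begin{cases}1&\text{in odd sweeps,}\\ \eta+\min(d^2,1)&\text{in even sweeps.}\end{cases} \tag{3.4}$$

Both $\omega$ and $2\gamma-\omega$ exceed a fixed multiple of $\eta$, so condition (4.10) of [14] holds.

Positive constants $c$, $C$, and those implied by $O$, depend only on $m,H$ for Process I and only on $\lambda,\Lambda,S$ for Process II.

**4. Basic Lemmas.** The first two lemmas will be used for Process I and the other two for Process II.

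**Lemma 4.1.** *In the $n$-th sweep of Process I, let $\rho_i$ be the sum of the values of $r_i$ just before and just after the step at $i$. Then $|v_i^n|\le C$ and*

$$E_{n-1}-E_n\ge\tfrac56\|v^n\|_3^3. \tag{4.1}$$

*Moreover there are numbers $\sigma_i^n$ such that $\sigma^n_i(u_i^n-s)\ge0$ for all $s\in[0,HN]$, and*

$$|\rho_i+2\sigma_i^n|\le C|v_i^n|^2,\qquad \|r(u^n)+\sigma^n\|_2\le C\|v^n\|_2. \tag{4.2}$$

*Proof.* Evaluate $r_i$ and $a_{ii}$ before the step. The correction given by (3.2) is the zero of the increasing function

$$g(t)=r_i+\tfrac12a_{ii}t+M|t|t.$$

It is at most $(|r_i|/M)^{1/2}\le C$ in modulus. Put $\sigma_i^n=-g(\Delta)$, where $\Delta=v_i^n$. This can be positive only if $u_i^n=HN$ and negative only if $u_i^n=0$, which is the asserted sign condition. In particular $\sigma_i^n\Delta\ge0$.

By Taylor's theorem the step lowers $G$ by at least

$$-r_i\Delta-\tfrac12a_{ii}\Delta^2-\tfrac16M|\Delta|^3=\sigma_i^n\Delta+\tfrac56M|\Delta|^3,$$

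which gives (4.1). Also $\rho_i=2r_i+a_{ii}\Delta+O(\Delta^2)=-2\sigma_i^n+O(\Delta^2)$. Finally $r_i+\sigma_i^n=O(|\Delta|)$, and $r_i(u^n)$ differs from $r_i$ by at most $C\sum|v_j^n|$, summed over the nodes which share a cell with $i$. This proves (4.2). ∎

For two slopes we write

$$J(\xi,\xi')=\big(W'(\xi)-W'(\xi'),\,\xi-\xi'\big),$$

so that $0\le J(\xi,\xi')\le|\xi-\xi'|^2$.

**Lemma 4.2.** *Let $\theta$ be a smooth linear differential form on $R^m$ whose coefficients are $O(W^{-1})$ and have first derivatives $O(W^{-2})$. Then its integral along a segment satisfies*

$$\Big|\int_\xi^{\xi'}\theta\Big|\le C\log(2+|\xi-\xi'|), \tag{4.3}$$

*and for the triangle $K$ with vertices $\xi,\xi',\xi''$,*

$$\Big|\int_{\partial K}\theta\Big|\le C\big(J(\xi,\xi')+J(\xi',\xi'')+J(\xi,\xi'')\big). \tag{4.4}$$

*Proof.* On a straight line $W\ge(1+s^2)^{1/2}$, where $s$ is the arc length from the point nearest the origin. This gives (4.3).

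For (4.4) we may assume that $K$ is not degenerate. The map $\nu(\xi)=(1,\xi)/W(\xi)$ takes $R^m$ one-to-one onto a hemisphere. Expanding both sides, we obtain an identity familiar in the theory of minimal graphs (compare [4]):

$$J(\xi,\xi')=\tfrac12\big(W(\xi)+W(\xi')\big)\,|\nu(\xi)-\nu(\xi')|^2. \tag{4.5}$$

The singular values of $D\nu$ are $W^{-2}$, once, and $W^{-1}$, $m-1$ times. Hence $\nu$ multiplies two-dimensional areas by at least $W^{-3}$. The convex function $W$ takes its maximum over $K$ at a vertex, say $\xi$. By Stokes' theorem,

$$\Big|\int_{\partial K}\theta\Big|\le C\int_KW^{-2}\le C\,W(\xi)\,\operatorname{area}\nu(K).$$

The set $\nu(K)$ is a geodesic triangle on a two-dimensional unit sphere. Let $t$ be the larger of $|\nu(\xi)-\nu(\xi')|$ and $|\nu(\xi)-\nu(\xi'')|$. If $t\le1$, the triangle lies in the convex cap of chordal radius $t$ about $\nu(\xi)$, which has area $\pi t^2$. If $t>1$, its area is at most $4\pi\le4\pi t^2$. By (4.5), $W(\xi)t^2\le2J(\xi,\xi')+2J(\xi,\xi'')$, and (4.4) follows. ∎

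**Lemma 4.3.** *In Process II we have $E_n\le C$ and $[u^n]\le C$. Each step satisfies*

$$r_i=-\tfrac12(1+\varphi)\Phi\Delta,\qquad c|d|\le|\Delta|\le2|d|, \tag{4.6}$$

*and lowers $G$ by at least $c\varphi\Delta^2$. Furthermore*

$$\|r(u^{n-1})\|_2^2+\|r(u^n)\|_2^2\le C(E_{n-1}-E_n)\qquad(n\text{ odd}), \tag{4.7}$$

$$\eta\|v^n\|_2^2+\big\|\min(|v^n|^2,|v^n|)\big\|_2^2\le C(E_{n-1}-E_n)\qquad(n\text{ even}). \tag{4.8}$$

*Proof.* By (3.3), $c\le a_{ii}\le\Phi\le C$. Since $0<\varphi\le2$, (4.6) follows from (3.4). The step lowers $G$ by at least

$$-r_i\Delta-\tfrac12\Phi\Delta^2=\tfrac12\varphi\Phi\Delta^2,$$

which gives (4.8). For odd $n$ it gives $\|v^n\|_2^2\le C(E_{n-1}-E_n)$. Then (4.7) follows from (4.6), because $r_i$ is a Lipschitz function of the values at $i$ and its neighbors.

The sum $\sum_\tau\xi_\tau(u)$ depends only on the boundary values. We may therefore subtract an affine function from $F$ and assume $F(0)=0$, $F'(0)=0$. Then $\lambda[u]^2\le2h^2G(u)\le\Lambda[u]^2$, and the first assertion follows from $G(u^n)\le G(u^0)$. ∎

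Let $\operatorname{dist}(i)$ be the distance from $i$ to the boundary of $[0,N]^2$. For $R\ge1$ put

$$\zeta_i=\min\{1,\ (\operatorname{dist}(i)-4)_+/R\}.$$

Write $\delta_lw_i=w_{i+e_l}-w_i$. For $\operatorname{dist}(i)\ge5$, let $\kappa_i(u)$ be the largest of the numbers $|\delta_l\delta_{l'}u_x|$ with $|x-i|_\infty\le1$ and $l,l'\in\{1,2\}$. Put $\kappa_i(u)=0$ at the other nodes. The next lemma is the usual estimate by difference quotients.

**Lemma 4.4.** *For the function $G$ of Process II and every $u$,*

$$\|\zeta\kappa(u)\|_2\le C\big(\|r(u)\|_2+[u]/R\big).$$

*Proof.* Fix $l$, and let $w=\delta_lu$ and $z=\zeta^2w$. Applying (2.2) to the function $z_{i-e_l}-z_i$, we get

$$h^2\sum_\tau\big(F'(\xi_\tau(u)+\xi_\tau(w))-F'(\xi_\tau(u)),\ \xi_\tau(z)\big)\le C\|r(u)\|_2\,[z].$$

Let $\zeta_\tau$ be the maximum of $\zeta$ over the vertices of $\tau$. Then

$$\xi_\tau(z)=\zeta_\tau^2\,\xi_\tau(w)+O\big(\zeta_\tau R^{-1}\max_\tau|w|\big).$$

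With $X=\|\zeta_\tau\xi_\tau(w)\|_2$ and $Y=[u]/R$ it follows that

$$\lambda X^2-CXY\le C\|r(u)\|_2(X+Y),$$

whence $X\le C(\|r(u)\|_2+Y)$. On the forward cell $\tau$ with base $x$, the components of $\xi_\tau(w)$ are the $\delta_{l'}\delta_lu_x$, and $\zeta_i\le\zeta_\tau+1/R$ whenever $|x-i|_\infty\le1$. Second differences are bounded by sums of first differences, so the term $1/R$ contributes at most $CY$. ∎

**5. Cyclic Orderings.** We now treat the Plateau problem with no restriction on the slopes or on the order of the nodes.

**Theorem 5.1.** *For Process I and every $k\ge1$,*

$$E_k\le C\left\{\frac{N^3L^3}{k^2}+\frac{(B+L^2)^{3/2}}{k^{1/2}}\right\}, \tag{5.1}$$

*where $L=\log(Nk)$ and $B=\|W(\xi(u^*))\|_{3/2}$. Moreover $1\le B\le CN^{1/3}$. The constants depend only on $m$ and $H$.*

*Proof.* All slopes which occur are $O(N)$. Only $O(N^{m-1})$ cells have a vertex on the boundary, so comparison with the vector which vanishes on $Z$ gives $\|W(\xi(u^*))\|_1\le C$. Hence $1\le B^{3/2}\le CN^{1/2}$.

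Put $y^n=u^n-u^*$, so that $|y_i^n|\le HN$. Let $y^n_\tau$ be the value of $y^n$ at the base of $\tau$, and let $\xi_\tau^n=\xi_\tau(u^n)$.

(a) *One sweep.* Extend the order to all nodes by placing the boundary nodes first. Let $s_{ij}$ be $1$, $0$ or $-1$ according as $j$ follows, equals or precedes $i$. For vertices $i,j$ of $\tau$ put

$$W^\tau_{ij}=\frac{\partial^2W(\xi_\tau(u))}{\partial u_i\,\partial u_j},\qquad \theta_{\tau i}=\sum_{j\in\tau}s_{ij}W^\tau_{ij}\,du_j .$$

The $n$-th sweep traces a polygonal path $\Gamma$ from $u^{n-1}$ to $u^n$. Following $r_i$ along $\Gamma$, before and after the step at $i$, we find

$$r_i(u^{n-1})+r_i(u^n)=\rho_i+\sum_{\tau\ni i}\int_\Gamma\theta_{\tau i}. \tag{5.2}$$

By the symmetry of $W^\tau_{ij}$,

$$\theta_\tau:=\sum_{i\in\tau}\theta_{\tau i}=\sum_{s_{ij}=1}W^\tau_{ij}\,d(u_j-u_i).$$

Here $W^\tau_{ij}$ is a function of $\xi_\tau$, and $u_j-u_i$ is a linear function of $\xi_\tau$. Thus $\theta_\tau$ is a form on the space of slopes. By (3.1) it satisfies the hypotheses of Lemma 4.2, uniformly in $\tau$ and in the order.

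Multiply (5.2) by $h^my_i^n$ and sum over $i$, recalling that $y^n$ vanishes on the boundary. By (2.3) and the boundedness of $r_i$, the left side is at least

$$E_{n-1}+E_n+\langle r(u^{n-1}),v^n\rangle\ge2E_n-C\|v^n\|_1 .$$

On the right, $\langle\sigma^n,y^n\rangle\ge0$, so (4.2) gives $\langle\rho,y^n\rangle\le CN\|v^n\|_2^2$.

In the remaining terms we replace $y_i^n$ by $y^n_\tau$. Let $V_\tau=\max_{j\in\tau}|v_j^n|$. Since the steps are bounded, $W(\xi_\tau)\ge cW(\xi_\tau^n)$ along $\Gamma$. Therefore

$$|y_i^n-y^n_\tau|\,\Big|\int_\Gamma\theta_{\tau i}\Big|\le C\,\frac{|\xi_\tau^n|+|\xi_\tau(u^*)|}{W(\xi_\tau^n)}\,V_\tau\le C\,W(\xi_\tau(u^*))\,V_\tau .$$

By Hölder's inequality the total error is at most $CB\|v^n\|_3$.

Along $\Gamma$ the slope $\xi_\tau$ describes a polygon with at most $m+1$ sides, each of length $O(V_\tau)$. By (4.4), replacing this polygon by its chord changes the integral of $\theta_\tau$ by $O(V_\tau^2)$. So if we define

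$$X(s,t)=h^m\sum_\tau y_\tau^t\int_{\xi_\tau^s}^{\xi_\tau^t}\theta_\tau ,$$

with integrals along segments, we have proved that

$$2E_n\le X(n-1,n)+CN\|v^n\|_2^2+CB\|v^n\|_3. \tag{5.3}$$

(b) *Increments of the slopes.* Let $T\le k$ be a power of $4$, and define $b$ by

$$b^3=\frac1T\sum_{T<n\le3T}\|v^n\|_3^3 .$$

By (4.1) and Hölder's inequality, with sums over the same range,

$$b^3\le CE_T/T,\qquad \sum\|v^n\|_3\le CTb,\qquad \sum\|v^n\|_3^2\le CTb^2. \tag{5.4}$$

For $1\le s<t$ put $D(s,t)=h^m\sum_\tau J(\xi_\tau^s,\xi_\tau^t)$. The sign condition of Lemma 4.1 gives $\langle\sigma^t-\sigma^s,u^t-u^s\rangle\ge0$. Hence, by (2.2) and (4.2),

$$D(s,t)=\langle r(u^t)-r(u^s),u^t-u^s\rangle\le C\big(\|v^s\|_2+\|v^t\|_2\big)\sum_{s<n\le t}\|v^n\|_2 .$$

Bound each product by the sum of the squares of its factors, and sum over $s$. For $1\le\ell\le T$ this yields

$$\sum_{T<s\le3T-\ell}D(s,s+\ell)\le C\ell\,Tb^2. \tag{5.5}$$

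It is essential below that the right side is only linear in $\ell$.

(c) *Summation over the sweeps.* For $s<q<t$, let $K_\tau$ be the triangle with vertices $\xi_\tau^s,\xi_\tau^q,\xi_\tau^t$. Then

$$X(s,q)+X(q,t)-X(s,t)=h^m\sum_\tau\Big\{y_\tau^t\int_{\partial K_\tau}\theta_\tau-(y_\tau^t-y_\tau^q)\int_{\xi_\tau^s}^{\xi_\tau^q}\theta_\tau\Big\}.$$

By Lemma 4.2 this is at most

$$CN\{D(s,q)+D(q,t)+D(s,t)\}+CL\sum_{q<n\le t}\|v^n\|_1. \tag{5.6}$$

Take an integer $a$ with $T<a\le2T$, and bisect $[a,a+T]$ repeatedly down to unit intervals. The sum $\sum_{a<n\le a+T}X(n-1,n)$ is then at most $X(a,a+T)$ plus one expression (5.6) for each interval which is bisected. By (4.3), $|X(a,a+T)|\le CNL$.

Consider the bisected intervals of one length $2\ell$. Their second terms in (5.6) add up to at most $CLTb$. For the first terms we average over the $T$ values of $a$. A given $s$ is the left end of such an interval for at most $T/2\ell$ values of $a$. By (5.5), the average of the sum of the first terms is thus at most $CNTb^2$.

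There are $\log_2T\le CL$ different lengths. Hence, for some $a$,

$$\sum_{a<n\le a+T}X(n-1,n)\le C\big(NL+NLTb^2+L^2Tb\big).$$

Sum (5.3) over these $n$ and divide by $T$. Since $E_n$ is nonincreasing, (5.4) gives

$$E_{4T}\le C\Big\{NL\,(E_T/T)^{2/3}+(B+L^2)(E_T/T)^{1/3}+NL/T\Big\}. \tag{5.7}$$

(d) *The recursion.* Keeping $L$ fixed, put

$$Q(T)=N^3L^3T^{-2}+(B+L^2)^{3/2}T^{-1/2}.$$

The geometric mean of these two terms, with weights $\frac13$ and $\frac23$, is at least $NL/T$. So (5.7) and Young's inequality give

$$E_{4T}\le\tfrac1{32}E_T+C_1Q(T).$$

Choose $C_2\ge32C_1$ with $E_1\le C_2Q(1)$, which is possible since $E_1\le CN$. As $Q(T)\le16Q(4T)$, induction gives $E_T\le C_2Q(T)$ for all powers $T\le k$ of $4$. For the largest of these, $E_k\le E_T\le16C_2Q(k)$, which is (5.1). ∎

**Corollary 5.1.** *Process I converges to $u^*$. If $h^{1/3}\le\varepsilon\le1$, then $E_k\le\varepsilon$ as soon as*

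$$k\ge C\,h^{-3/2}\,\varepsilon^{-1/2}\log^{3/2}(1/h).$$

*Proof.* For fixed $N$ the right side of (5.1) tends to zero. The iterates are bounded and the minimizer is unique, so they converge to it.

Let $k$ be the least integer exceeding $AN^{3/2}\varepsilon^{-1/2}\log^{3/2}N$, where $A\ge3$. Then $L\le C\log A\log N$. Using $B\le CN^{1/3}$, we get

$$E_k\le C\log^3\!A\,\big(A^{-2}\varepsilon+A^{-1/2}(\varepsilon/N)^{1/4}\big).$$

Since $1/N\le\varepsilon^3$, this is at most $\varepsilon$ when $A$ is a large enough constant. ∎

**6. The Natural Ordering.** In the symmetric scheme with lexicographic order, a sweep which raises a plane by a constant amount has zero residual at the midpoint of every step away from the boundary. This is true however large the amount may be. It leads to the following estimate for a single sweep.

**Lemma 6.1.** *Let an even sweep of Process II lead from $u$ to $u+v$, and put $\kappa=\kappa(u)+\kappa(u+v)$. If $z_i=0$ for $\operatorname{dist}(i)\le4$, then*

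$$|\langle r(u),z\rangle|\le C\|v\|_2\Big\{[z]+\eta\|z\|_2+\|z\kappa\|_2+\|z\|_\infty\big\|\min(v^2,|v|)\big\|_2\Big\}. \tag{6.1}$$

*Proof.* The residual $r_i$ depends on the values at the nodes $i+j$ with

$$j\in\Sigma=\{0,\pm e_1,\pm e_2,\pm(e_1-e_2)\}.$$

Write $r_i(u)=f(w)$, where $w_j=u_{i+j}$. The function $f$ does not depend on $i$ and is unchanged when a constant is added to $w$. Its derivatives of orders one to three are bounded.

Define $\tilde w_j=-w_{-j}$. This reflection exchanges the three forward cells at the origin with the three backward cells and preserves their slopes. It therefore preserves the sum of $F$ over these six cells. Differentiating that sum once and three times with respect to $w_0$, we get

$$f(\tilde w)=-f(w),\qquad (\partial_0^2f)(\tilde w)=-(\partial_0^2f)(w).$$

Let $P$ be the set of $j\in\Sigma$ for which $i+j$ precedes $i$. It is independent of $i$ and contains one member of each pair $\pm j\ne0$. Let $\chi$ equal $1$ on $P$, $\frac12$ at $0$, and $0$ on $-P$, so that $\tilde\chi=\chi-1$. The linear function $\ell_\xi(j)=(\xi,j)$ is fixed by the reflection. It follows that, for all $\xi\in R^2$ and all real $s$,

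$$f(\ell_\xi+s\chi)=0,\qquad \partial_0^2f(\ell_\xi)=0. \tag{6.2}$$

Now fix $i$ with $\operatorname{dist}(i)\ge5$. Let $w_j=u_{i+j}$ and $w'_j=\chi_jv_{i+j}$, so that $w+w'$ is the configuration at the midpoint of the step at $i$. Let $\xi_i$ be the slope of $u$ on the forward cell with base $i$, and put

$$V_i=\max_{j\in\Sigma}|v_{i+j}|,\qquad \mu_i=V_i\min(V_i^2,V_i).$$

For $j\in\Sigma$, each of the quantities

$$w_j-u_i-\ell_{\xi_i}(j),\qquad \xi_{i+j}-\xi_i,\qquad v_{i+j}-2v_i+v_{i-j} \tag{6.3}$$

is $O(\kappa_i)$. We compute $f(w+w')$ in two ways.

First, let $\bar a$ be the mean of $a_{ii}$ over the first half of the step. By (4.6),

$$f(w+w')=-\tfrac12\big(\varphi\Phi+\Phi-\bar a\big)v_i .$$

The interval which defines $\Phi$ has length $O(V_i)$. On it $\partial a_{ii}/\partial u_i=\partial_0^2f=O(\kappa_i+V_i)$, by (6.2) and (6.3). Hence $0\le\Phi-\bar a\le C\min\{1,V_i(\kappa_i+V_i)\}$. Treating $V_i\le1$ and $V_i>1$ separately, we obtain

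$$|f(w+w')|\le C(\eta V_i+\kappa_iV_i+\mu_i). \tag{6.4}$$

Second, since $f(\ell_{\xi_i})=0$ and the second derivatives of $f$ are bounded,

$$f(w+w')-f(w)=f(\ell_{\xi_i}+w')+O(\kappa_iV_i).$$

We expand the right side about $\ell_{\xi_i}+v_i\chi$, where $f$ vanishes. With $q_i=\sum_{j\in P}(v_{i+j}-v_i)^2$,

$$f(\ell_{\xi_i}+w')=\sum_{j\in P}\partial_jf(\ell_{\xi_i}+v_i\chi)\,(v_{i+j}-v_i)+O(q_i).$$

This sum is nearly a divergence. To see this, put

$$\Psi_j(\xi,s)=\int_0^s\partial_jf(\ell_\xi+t\chi)\,dt,\qquad \beta_i^j=\Psi_j(\xi_i,v_i).$$

The $j$-th term is $\Psi_j(\xi_i,v_{i+j})-\Psi_j(\xi_i,v_i)+O(q_i)$. Both $\Psi_j$ and its gradient in $\xi$ are $O(|s|)$. So by (6.3) this term equals $\beta_{i+j}^j-\beta_i^j+O(\kappa_iV_i+q_i)$. Together with (6.4) this gives

$$r_i(u)=-\sum_{j\in P}(\beta_{i+j}^j-\beta_i^j)+O\big(\eta V_i+\kappa_iV_i+\mu_i+q_i\big),\qquad |\beta_i^j|\le C|v_i|. \tag{6.5}$$

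Multiply by $h^2z_i$ and sum. After summation by parts, the first term contributes at most $C\|v\|_2[z]$. By Schwarz's inequality, the terms $\eta V_i$, $\kappa_iV_i$ and $\mu_i$ give the other three terms of (6.1).

It remains to treat $q_i$. For $j\in P$, summation by parts and (6.3) give

$$\begin{aligned}\sum_i|z_i|(v_{i+j}-v_i)^2&=-\sum_iv_i\Big\{|z_i|(v_{i+j}-2v_i+v_{i-j})+(|z_i|-|z_{i-j}|)(v_i-v_{i-j})\Big\}\\&\le C\sum_i\big(|z_i|\kappa_iV_i+|z_i-z_{i-j}|V_i^2\big).\end{aligned}$$

Since $|z_i-z_{i-j}|V_i^2\le|z_i-z_{i-j}|V_i+2\|z\|_\infty\mu_i$, these terms are of the kinds already estimated. ∎

**Theorem 6.1.** *Let $m=2$, use the symmetric scheme in lexicographic order, and assume (3.3). Then Process II satisfies, for all $k\ge0$,*

$$E_{k+4}\le\Big(1-\frac{c\,h^{4/3}}{\log^{1/3}(1/h)}\Big)E_k, \tag{6.6}$$

*where $c>0$ depends only on $\lambda$, $\Lambda$ and $S$.*

*Proof.* Any four consecutive sweeps contain an even sweep together with the two odd sweeps adjacent to it. Let this even sweep lead from $u$ to $u+v$, and let $\delta$ be the total decrease of $E$ in the three sweeps. Choose

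$$R=N\eta^{1/2},\qquad\text{so that}\qquad R^2=N^{4/3}\log^{1/3}N .$$

We shall prove that

$$E(u)\le CR^2\delta. \tag{6.7}$$

This implies $E_{k+4}\le CR^2(E_k-E_{k+4})$, which is (6.6). Since $E(u)\le C$, we may assume that $\delta\le R^{-2}$.

Let $y=u-u^*$ and $E=E(u)$. Then $[y]^2\le2E/\lambda$, and

$$\|y\|_2\le CN[y],\qquad \|y\,1_{\{\operatorname{dist}\le R+5\}}\|_2\le CR\,[y],\qquad \|y\|_\infty\le CN(\log N)^{1/2}[y]. \tag{6.8}$$

The first two inequalities follow by summing differences along grid lines from the boundary. The third is the discrete Sobolev inequality in the plane. It follows from the sine expansion of $y$, Schwarz's inequality, and $\sum_{1\le j,l<N}(j^2+l^2)^{-1}\le C\log N$.

Put $z=\zeta y$. The differences of $\zeta$ on a cell are at most $1/R$, and they vanish unless the cell lies in the strip appearing in (6.8). Hence $[z]\le C[y]$.

The vector $u$ ends an odd sweep and $u+v$ begins one. Lemma 4.3 therefore gives

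$$\|r(u)\|_2+\|r(u+v)\|_2+\big\|\min(v^2,|v|)\big\|_2+\eta^{1/2}\|v\|_2\le C\delta^{1/2}\le C/R .$$

By Lemma 4.4, $\|\zeta\kappa\|_2\le C/R$, so that $\|z\kappa\|_2\le C\|y\|_\infty/R$. From (2.3), Lemma 6.1 and (6.8) we now get

$$\begin{aligned}E&\le\langle r(u),(1-\zeta)y\rangle+\langle r(u),z\rangle\\&\le C(\delta E)^{1/2}\Big\{R+\eta^{-1/2}\Big(1+\eta N+\frac{N(\log N)^{1/2}}R\Big)\Big\}.\end{aligned}$$

By the choice of $\eta$,

$$\eta^{-1/2}\le R,\qquad \eta^{1/2}N=R,\qquad \eta^{-1/2}N(\log N)^{1/2}=R^2 .$$

The expression in braces is thus at most $4R$, and (6.7) follows. ∎

**Corollary 6.1.** *Consider the symmetric scheme for the Plateau problem with $m=2$. Suppose that its solution satisfies $|\xi_\tau(u^*)|\le S$ for all $\tau$, and that $[u^0]\le S$. Fix a smooth convex function $\psi$ with $\psi(t)=0$ for $t\le0$ and $\psi'(t)=1$ for $t\ge1$. Then Process II, applied to*

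$$F(\xi)=W(\xi)+\psi(|\xi|^2-S^2),$$

*converges to $u^*$. For $0<\varepsilon\le1$, it brings the area within $\varepsilon$ of the minimum in at most $Ch^{-4/3}\log^{1/3}(1/h)\log(2/\varepsilon)$ sweeps, where $C$ depends only on $S$ and $\psi$.*

*Proof.* This integrand satisfies (3.3). Also $F\ge W$, with equality at all slopes of $u^*$. The two problems therefore have the same minimizer and the same minimum, and the excess of area is at most $E_k$. Now apply (6.6) and $E_0\le C$. ∎

**7. Lower Bounds.** The exponents found above cannot be lowered by a better analysis of the same processes.

**Theorem 7.1.** *Let $m=2$, let the boundary values be zero, and let*

$$u_i^0=N\sin(\pi i_1/N)\sin(\pi i_2/N). \tag{7.1}$$

*There are $\varepsilon_0,c>0$, independent of $N$, such that for large $N$ the inequality $E_k\le\varepsilon_0$ requires*

(a) *$k\ge ch^{-2}$ for the iteration $\Delta=-r_i/4$ of [14, Remark iv], applied to the one-sided scheme with $F=W$;*

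(b) *$k\ge ch^{-3/2}$ for Process I;*

(c) *$k\ge ch^{-4/3}$ for Process II.*

*Proof.* Here $u^*=0$, $E_0\le C$ and $E(u)\ge c\,\|\min(|\xi(u)|^2,|\xi(u)|)\|_1$. Hence

$$\|u\|_1\le CN\|\xi(u)\|_1\le CN\big(E(u)^{1/2}+E(u)\big).$$

Since $\|u^0\|_1\ge cN$, for small $\varepsilon_0$ the inequality $E_k\le\varepsilon_0$ forces $\|u^k-u^0\|_1\ge cN$.

Each step lowers $G$ by at least $c\min(|\Delta|^s,|\Delta|)$, with $s=2,3,4$ in the three cases. In (a) this follows from $a_{ii}\le4$, and in (b) and (c) it was shown in proving Lemmas 4.1 and 4.3. The steps with $|\Delta|>1$ therefore contribute at most $C$ to $h^2\sum|\Delta|$. The others number at most $kN^2$, and by Hölder's inequality they contribute at most $Ck^{1-1/s}$. Thus $cN\le C+Ck^{1-1/s}$, which gives the three bounds. ∎

**8. Remarks.** i) The larger choice in [14, Remark iv], with $\omega$ slightly less than $\frac12a_{ii}$, can also require $h^{-2}$ sweeps to halve the error. Take the one-sided scheme with $m=2$ and $F=W$, and let $u^*$ be a plane of slope $\xi\ne0$. Then $a_{ii}(u^*)\le4/W(\xi)<4$. Any step with $0\le\omega\le\frac12a_{ii}$ has $-r_i\Delta\ge2\Delta^2$, and so does not increase $G$.

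Start from $u^*$ plus $t$ times the vector (7.1). For small $t>0$, the $a_{ii}$ stay below a constant less than $4$ on the initial level set, so each step lowers $G$ by at least $c\Delta^2$. As in Section 7, $\|u^k-u^0\|_1\le Ctk^{1/2}$, while $\|u^0-u^*\|_1\ge ctN$. Halving $\|u-u^*\|_1$ thus takes at least $cN^2$ sweeps, with $c$ depending on $\xi$.

ii) Obstacles may be included in Process I. Replace $[0,HN]$ at each interior node by a closed subinterval containing $u_i^0$, and let $u^*$ be the constrained minimizer. The proof of (5.1) is unchanged. The bound $B\le CN^{1/3}$ and Corollary 5.1 then hold with constants which depend also on the area of $u^*$.

iii) Our results concern relaxation of one unknown at a time, with no memory of earlier iterates and no coarse grids. Other methods can be faster. For example, Nesterov's method [9] reaches the accuracy of Corollary 5.1 with $O(h^{-1}\varepsilon^{-1/2})$ gradients.

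iv) We have not determined whether the logarithms in (5.1) and (6.6) are necessary. Nor have we obtained the exponent $4/3$ for the unaltered integrand $W$. The proof in Section 6 uses uniform convexity, above all in Lemma 4.4.
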